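\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{braket}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\view}{view}

\title{Near-optimal compression with one quantum word probe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a string $x\in\{0,1\}^m$ with at most $n\le m/2$ ones be compressed so that each of its bits is recovered, with certainty, by a \emph{single} probe? One quantum probe to a table of bits permits no compression. Neither does one classical probe to a table of words with fewer than $n$ bits each. We show that one quantum probe to a table of words does: $n(m/n)^{o(1)}$ bits suffice as $m/n\to\infty$, in words of at most $\log(m/n)$ bits accessed through the standard XOR oracle. More generally, we determine the space needed with $t$ adaptive quantum probes to $w$-bit words, for all $t$ and $w$, up to a factor $(m/n)^{o(1)}$. The schemes rest on non-explicit expander graphs.
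\end{abstract}

\section{Introduction}

Let $x\in\{0,1\}^m$ have Hamming weight at most $n$. We wish to store $x$ as a string $y$ of $s$ bits, divided into words of at most $w$ bits, in such a way that $t$ quantum probes to the words of $y$ determine any requested bit $x_i$ with probability $1$. Write $s_Q(m,n,t,w)$ for the least $s$ for which this can be done.

Dhamapurkar, Garg, Paraashar and Radhakrishnan~\cite{DGPR} recently showed that for $w=1$ the answer is $n(m/n)^{1/t}$, up to a logarithmic factor. Their savings begin with the second probe, and necessarily so, since $s_Q(m,n,1,1)=m$~\cite{RSV}. We ask whether one probe can ever be enough.

Classically, moderately long words do not help. If $w<n$, then a word of $\ell\le w$ bits cannot be the only word read for $\ell+1$ different indices, because these indices take all $2^{\ell+1}$ combinations of values. So one deterministic probe still requires $m$ bits. Thus neither superposition nor such words save a single bit when used alone. Together, they bring the space close to the information-theoretic minimum. Throughout, $L=\log(2m/n)$.

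\begin{theorem}\label{thm:one}
For all $m$, $1\le n\le m/2$ and $w\ge\log(m/n)$, we have
\[ s_Q(m,n,1,w)\le n\cdot 2^{O(\sqrt{L\log L})}. \]
\end{theorem}

\begin{remarks}
\begin{enumerate}
\item[(a)] Every scheme needs $\log\binom mn\ge n$ bits, whatever the number of probes, so the bound is optimal up to a factor $(m/n)^{o(1)}$. For $m=n^2$ and words of $\log n$ bits, it gives $n^{1+o(1)}$ bits where one classical probe needs $n^2$.
\item[(b)] We do not know whether the factor $2^{O(\sqrt{L\log L})}$ can be replaced by a polynomial in $L$.
\end{enumerate}
\end{remarks}

The one-probe scheme can also return a small value along with each non-zero position. This lets us combine it with the recursion of~\cite{DGPR} and obtain the trade-off for every word size and every number of adaptive probes.

\begin{theorem}\label{thm:general}
For all $m$, $1\le n\le m/2$, $t\ge1$ and $w\ge1$, we have
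\[ \frac{\beta}{e}\le s_Q(m,n,t,w)\le\beta\cdot2^{O(\sqrt{L\log L})},
\qquad\text{where}\quad \beta=n\cdot\max\left\{1,\frac{(m/n)^{1/t}}{2^w}\right\} \]
and the implied constant is absolute.
\end{theorem}

So, apart from the sub-polynomial factor, each bit added to the word halves the space, until the space reaches $n$. In particular, the word size in Theorem~\ref{thm:one} cannot be lowered to $(1-\epsilon)\log(m/n)$ for any constant $\epsilon>0$. The lower bound is a short reduction to~\cite{RSV}. Our contribution is the upper bound.

\subsection*{Earlier work and the meaning of the bounds}

The problem is static set membership in Yao's cell-probe model~\cite{Yao}. Fredman, Koml\'os and Szemer\'edi~\cite{FKS} solved it with $O(n)$ words of $O(\log m)$ bits and a constant number of adaptive probes, and Pagh~\cite{Pagh} gave a scheme with three word probes. Quantum bit probes were first studied for this problem by Radhakrishnan, Sen and Venkatesh~\cite{RSV}, and a quantum advantage for two or more bit probes was established in~\cite{DPR,DGPR}. Quantum word probes were introduced by Sen and Venkatesh~\cite{SV}. They proved that membership in a sufficiently large universe needs $\Omega(\log n)$ such probes if cells may hold only members of the set and pointers. Our words are not restricted in this way.

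We know of no earlier exact one-probe scheme that uses fewer than $m$ bits when $w<n$. For $w=1$, and for those $t$ and $w$ covered by classical hashing, the works above give sharper bounds than Theorem~\ref{thm:general}.

\smallskip
\noindent\emph{Classical versus quantum:}
Since one probe is non-adaptive, it is natural to compare it with several parallel classical probes. Larsen, Pagh, Persiano, Pitassi, Yeo and Zamir~\cite[Theorem~2]{LPPPYZ} showed that a deterministic non-adaptive scheme with $s$ bits in $w$-bit words makes
\[ \Omega\left(\min\left\{\frac{n\log(m/n)}{w},\ \frac{\log(m/n)}{\log\bigl(s/(n\log(m/n))\bigr)}\right\}\right) \]
probes. Take $n\ge L$, $w=\lceil\log(m/n)\rceil$ and the space of Theorem~\ref{thm:one}. Then one quantum probe does a job that needs $\Omega(\sqrt{L/\log L})$ non-adaptive deterministic probes.

\smallskip
\noindent\emph{Exact versus randomized:}
One classical probe suffices if it is allowed to fail. Buhrman, Miltersen, Radhakrishnan and Venkatesh~\cite{BMRV} read one bit and err with small probability. \"Ostlin and Pagh~\cite{OP}, whose work is the closest to ours, read one word and answer ``don't know'' with small probability. Our probe also reaches words that do not reveal $x_i$, but their effect is cancelled exactly by interference.

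\smallskip
\noindent\emph{Borrowed ideas:}
From~\cite{BMRV,OP} we take the ideas of peeling an expander and of treating a few troublesome non-members as if they were stored. We select these by a maximization of the kind used by Hrushovski~\cite{Hru}. Our tags are built from superimposed codes~\cite{KS} of the simplest kind, and writing around cells whose contents are already fixed is the problem of coding for defective memories~\cite{KT}. The pointer arrays in Section~\ref{sec:general} are those of~\cite{DGPR}.

\section*{AI statement}
The results and the text of this paper were produced by an AI system (Anthropic's Claude).

\section{Preliminaries}

Logarithms are to base $2$, and $[m]=\{1,\dots,m\}$.

\begin{definition}[Compression schemes with word probes]
A scheme with word size $w$ and space $s$ has a fixed list of cells. Each cell $j$ holds a word $y_j$ of a fixed length between $1$ and $w$, and these lengths add up to $s$. The \emph{storage scheme} maps $x$ to $y=(y_j)_j$. Given $i\in[m]$, the \emph{query circuit} applies arbitrary unitaries depending on $i$, interleaved with at most $t$ gates
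\[ O_y:\ \ket{j}\ket{z}\mapsto\ket{j}\ket{z\oplus y_j}\qquad(z\in\{0,1\}^w), \]
where shorter words are padded with zeros. It then makes a measurement. The scheme is \emph{valid} if the outcome is $x_i$ with probability $1$, for every $i$ and every $x$ with at most $n$ non-zero entries. For binary $x$, the least space of a valid scheme is $s_Q(m,n,t,w)$. We also use these schemes for $x\in\{0,\dots,d\}^m$.
\end{definition}

\begin{remark}
This is the oracle of~\cite{SV}. For $w=1$ it gives the model of~\cite{DGPR}, up to the usual conversion between XOR and phase oracles. As in those papers, only space and probes are counted, and graphs that do not depend on $x$ are part of the circuit.
\end{remark}

\subsection{Layered expander graphs}\label{sec:graphs}

Fix a set $P$ of $c\ge2$ \emph{positions}, and positive integers $k,\kappa,\rho,R,b$ with
\begin{equation}\label{eq:graphparams}
\kappa\ge k+3,\qquad \rho\ge 8c^k,\qquad R\ge n\rho^4,\qquad b=4\kappa+2 .
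\end{equation}
For $0\le\ell\le k$ and each sequence $\pi\in P^{k-\ell}$, take a separate set $U_\pi$ of $R\rho^\ell$ \emph{nodes of height $\ell$}. The $R\rho^k$ nodes of height $k$ are \emph{roots}, and the $c^kR$ nodes of height $0$ are \emph{cells}. A \emph{layered graph} is given by an exactly $\rho$-to-one map $h_{\pi,a}:U_\pi\to U_{\pi a}$ for each $\pi$ of length less than $k$ and each $a\in P$. There is an edge from $u\in U_\pi$ to each of its $c$ \emph{children} $u[a]=h_{\pi,a}(u)$. Every node other than a root has exactly $\rho$ parents.

For a set $A$ of nodes, let $D(A)$ consist of $A$ and all its descendants. For a single node $u$, the set $D(u)$ is a complete $c$-ary tree. It has at most $2c^k$ nodes, and at most one in each $U_\pi$. We write $\Gamma(u)$ for the set of its cells. An \emph{antichain} is a set of nodes none of which is a proper descendant of another. A set $K$ is \emph{closed} if $D(K)=K$, and its \emph{excess} is then
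\[ \ex(K)=(\text{number of edges with tail in }K)-|K| . \]

\begin{lemma}\label{lm:expander}
There is a layered graph in which $\ex(D(A))\le\kappa|A|$ for every set $A$ of at most $n\rho^2$ nodes.
\end{lemma}

\begin{proof}
Choose the maps independently and uniformly among $\rho$-to-one maps. Fix $A$ of size $\alpha$, where $1\le\alpha\le n\rho^2\le R/\rho^2$. Reveal the edges of $D(A)$ one at a time, in order of decreasing height. There are at most $2c^k\alpha$ of them. An edge is a \emph{collision} if an earlier edge has the same head. The remaining edges have distinct heads in $D(A)$, so $\ex(D(A))$ is at most the number of collisions.

When a value of $h_{\pi,a}$ is revealed, some number $p<\alpha$ of its values are already known. The conditional probability of a collision is at most
\[ \frac{p(\rho-1)}{\rho|U_{\pi a}|-p}\le\frac{p}{|U_{\pi a}|}\le\frac{\alpha}{R}. \]
Hence $\kappa\alpha$ or more collisions occur with probability at most
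$\binom{2c^k\alpha}{\kappa\alpha}(\alpha/R)^{\kappa\alpha}\le(\rho\alpha/R)^{\kappa\alpha}$.
The graph has at most $2R\rho^k$ nodes. So the probability that some set of size $\alpha$ violates the lemma is at most
\[ \left(\frac{2eR\rho^k}{\alpha}\right)^{\alpha}\left(\frac{\rho\alpha}{R}\right)^{\kappa\alpha}
=\left(2e\rho^{k+1}\left(\frac{\rho\alpha}{R}\right)^{\kappa-1}\right)^{\alpha}
\le\left(\frac{2e}{\rho}\right)^{\alpha}. \]
Since $\rho\ge16$, the sum over $\alpha\ge1$ is less than $1$.
\end{proof}

Fix such a graph, and let $K$ be closed. A \emph{contact} of a node $u\notin K$ with $K$ is an edge of the tree $D(u)$ with its tail outside $K$ and its head in $K$. We say that $K$ \emph{blocks} position $a$ at a node $v$ if $D(v[a])$ meets $K$. If $v\in D(u)\setminus K$, then each position blocked at $v$ leads to a different contact of $u$. So the number of positions blocked at $v$ is at most the number of contacts of $u$.

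\begin{lemma}\label{lm:contacts}
Let $K$ be closed, and let $B$ be a non-empty antichain disjoint from $K$ with $\ex(K\cup D(B))-\ex(K)\le2\kappa|B|$. Then some $u\in B$ has at most $b$ contacts with $K_u=K\cup D(B\setminus\{u\})$.
\end{lemma}

\begin{proof}
Let $V=D(B)\setminus K$ and let $E$ be the set of edges with tail in $V$, so that $|E|-|V|\le2\kappa|B|$. As $K$ is closed, a parent of a node outside $K$ is outside $K$. Hence each node of $V\setminus B$ is the head of an edge of $E$. Designate one such edge for each of these nodes. At most $(2\kappa+1)|B|$ edges of $E$ remain undesignated.

Call an edge of $E$ \emph{shared} if its head is in $K$ or is also the head of another edge of $E$. At least half of the shared edges are undesignated, so at most $b|B|$ edges are shared.

Let $(v,v')$ be a contact of $u\in B$ with $K_u$. This edge is in $E$, and we claim that it is shared. If $v'\notin K$, then $v'\in D(u')$ for another $u'\in B$, and $v'\ne u'$ since $B$ is an antichain. So $v'$ has a parent in $D(u')\setminus K$, which differs from $v$ because $v\notin K_u$. This proves the claim. Finally, the sets $D(u)\setminus K_u$ are pairwise disjoint, so different nodes of $B$ have different contacts. The lemma follows by averaging.
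\end{proof}

The storage scheme uses the graph through the next lemma. A \emph{boundary node} of a closed set $F$ is a node outside $F$ with a child in $F$.

\begin{lemma}\label{lm:order}
Every set $S$ of at most $n$ roots is contained in a closed set $F$ with the following properties.
\begin{enumerate}
\item[(i)] $F=D(\{v_1,v_2,\dots\})$ for an antichain $v_1,v_2,\dots$ in which each $v_p$ has at most $b$ contacts with $D(\{v_1,\dots,v_{p-1}\})$.
\item[(ii)] The boundary nodes of $F$ can be listed as $u_1,u_2,\dots$ so that $F\cup D(\{u_1,\dots,u_{p-1}\})$ blocks at most $b$ positions at $u_p$, for every $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Among the sets $A\supseteq S$ of at most $n\rho^2$ nodes, choose one that maximizes $\ex(D(A))-2\kappa|A|$, and put $F=D(A)$. The set $A$ is an antichain, since deleting a proper descendant of another member would increase this quantity. Each node of $D(S)\setminus S$ is the head of an edge of $D(S)$, so $\ex(D(S))\ge-|S|$. By maximality and Lemma~\ref{lm:expander},
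\[ -(2\kappa+1)|S|\le\ex(D(A))-2\kappa|A|\le-\kappa|A| . \]
Thus $|A|\le3n$. Every non-empty $B\subseteq A$ satisfies the hypothesis of Lemma~\ref{lm:contacts} with $K=\emptyset$. Starting with $B=A$, place the node given by that lemma last, remove it, and repeat. This proves (i).

We have $|F|\le6nc^k$, so there are at most $6nc^k\rho\le\frac34n\rho^2$ boundary nodes. Let $B$ be any non-empty set of them, and let $B'$ be the antichain of those members of $B$ that are not proper descendants of other members. Since $|A\cup B'|\le n\rho^2$, the choice of $A$ gives $\ex(F\cup D(B'))-\ex(F)\le2\kappa|B'|$. By Lemma~\ref{lm:contacts}, there is a node $u\in B'$ at which $K_u=F\cup D(B'\setminus\{u\})$ blocks at most $b$ positions.

The larger set $F\cup D(B\setminus\{u\})$ blocks no further position at $u$. Indeed, a node $u'\in B\setminus\{u\}$ outside $K_u$ is a proper descendant of $u$. So $D(u')$ lies within a single subtree $D(u[a])$, and $a$ is already blocked because $u'$ has a child in $F$. Placing $u$ last, removing it, and repeating proves (ii).
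\end{proof}

\subsection{Striped functions}

Now let $P=\mathbb F_q^2$, where $q\ge(d+1)b^2$ is a power of $2$ and $d\ge1$. Each slope in $\mathbb F_q$ partitions $P$ into $q$ parallel lines. Fix disjoint sets $\Theta_0,\dots,\Theta_d$ of $b^2$ slopes each. A function $\phi$ from $P$ to a real inner product space is \emph{$\nu$-striped} if $\sum_{a\in P}\phi(a)=0$ and there is a slope in $\Theta_\nu$ such that $\phi$ is constant on each line of that slope.

\begin{lemma}\label{lm:stripes}
\begin{enumerate}
\item[(i)] If $\phi$ is $\nu$-striped, $\phi'$ is $\nu'$-striped and $\nu\ne\nu'$, then $\sum_{a\in P}\langle\phi(a),\phi'(a)\rangle=0$.
\item[(ii)] Let $\Omega$ be a non-empty set of vectors with $\Omega=-\Omega$, and let $0\le\nu\le d$. Any assignment of values in $\Omega$ to at most $b$ positions extends to a $\nu$-striped function $P\to\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
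(i) Two lines of different slopes meet in exactly one point. So the sum is the inner product of $\frac1q\sum_a\phi(a)$ and $\frac1q\sum_a\phi'(a)$, both of which vanish.

(ii) The given positions determine at most $\binom b2$ slopes. Choose another slope in $\Theta_\nu$. Since $q$ is even and at least $2b$, the lines of this slope can be paired so that each pair contains at most one given position. On each pair, use a constant value $\omega\in\Omega$ on one line and $-\omega$ on the other, matching the given value if there is one.
\end{proof}

\section{The one-probe scheme}

A single probe determines $x_i$ exactly if strings that differ at $i$ always lead to orthogonal states. The obstacle is that many indices share each word. A word may therefore look the same for two strings that differ at $i$, and then it contributes a positive term to the inner product of their states. We cancel such terms by writing negative ones into other words. There are too many affected indices to do this for each of them separately. The layered graph lets one cancellation, attached to a node, serve all the indices above that node, while a tag hides it from all other indices.

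\subsection{The parameters}

We store $x\in\{0,\dots,d\}^m$ with at most $n\le m/2$ non-zero entries. Let $\lambda\ge\max\{2,d,\log(m/n)\}$ and put
\[ k_0=\bigl\lceil\sqrt{\lambda/\log\lambda}\,\bigr\rceil,\qquad\kappa=k_0+3,\qquad b=4\kappa+2 . \]
Let $q$ be the least power of $2$ with $q\ge(\lambda+1)b^2$, and set $P=\mathbb F_q^2$, $c=q^2$ and $\rho=8c^{k_0}$. Then
\begin{equation}\label{eq:rho}
2k_0\log\lambda\le\log\rho=O(\sqrt{\lambda\log\lambda}).
\end{equation}

Suppose first that $m<n\rho^5$. In this case we store the Hadamard encoding of each entry in one-bit words, and read it with one probe by the Bernstein--Vazirani algorithm~\cite{BV}. This takes at most $2(d+1)m\le2n\rho^6$ bits.

From now on $m\ge n\rho^5$. Let $k\ge1$ be the largest integer with $n\rho^{k+4}\le m$, and let $R=\lceil m/\rho^k\rceil$, so that $n\rho^4\le R\le n\rho^5$. By~\eqref{eq:rho} we have $k_0\log\rho\ge2\lambda$, whereas $k\log\rho\le\lambda$. Hence $k\le k_0$, and~\eqref{eq:graphparams} holds. Take the graph of Lemma~\ref{lm:expander}. Pad $x$ with zeros to length $R\rho^k$, and identify its indices with the roots. Each cell of the graph holds one word.

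For a node $u$ of height $\ell$, paths from $u$ identify $\Gamma(u)$ with $P^\ell$. If $\ell\ge1$, we regard a real vector indexed by $\Gamma(u)$ as a function on $P$, whose value at $a$ is the part of the vector under $u[a]$. It thus makes sense to call such a vector striped.

\subsection{The words and the probe}

Let $f=\log\rho+\lceil\log\log\rho\rceil+1$. Since $\binom{f}{\lfloor f/2\rfloor}\ge2^f/(f+1)\ge\rho$, we can fix distinct sets $T_1,\dots,T_\rho\subseteq[f]$ of size $\lfloor f/2\rfloor$. They are non-empty and none contains another. A word has $k$ \emph{fields} of $f$ bits each, and one further bit $\varepsilon$ that gives its \emph{sign} $(-1)^\varepsilon$.

Number the parents of each non-root node from $1$ to $\rho$. A node $u$ of height $\ell$ with $j\in\Gamma(u)$ is then specified by the numbers $p_1,\dots,p_\ell$ along the path from the cell $j$ up to $u$. We say that $j$ has \emph{tag} $u$ if its first $\ell$ fields are the characteristic vectors of $T_{p_1},\dots,T_{p_\ell}$ and its remaining fields are all ones. In particular, a cell whose tag is the cell itself has all ones in every field. Each cell will either have a tag or be \emph{blank}, that is, all zeros.

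Let $i$ be a root, let $j\in\Gamma(i)$, and let $p'_1,\dots,p'_k$ be the numbers along the path from $j$ up to $i$. The \emph{window} $W(i,j)$ consists of the bits $T_{p'_l}$ of field $l$, for $l=1,\dots,k$. We say that $i$ \emph{sees} $j$ if $y_j$ is all ones on this window. Since $T_{p'}\subseteq T_p$ only when $p'=p$,
\begin{equation}\label{eq:sees}
\text{$i$ sees $j$ if and only if $j$ has a tag that lies on the path from $i$ to $j$.}
\end{equation}
Define $\view_i(y)\in\{0,\pm1\}^{\Gamma(i)}$ to have entry $\sgn(y_j)$ at each cell $j$ that $i$ sees, and $0$ elsewhere.

To query $i$, prepare the uniform superposition over the addresses $j\in\Gamma(i)$. Controlled on $j$, put the data qubits in $W(i,j)$ in the state $\ket0$, the sign qubit in $\ket-$, and the other data qubits in $\ket+$. One application of $O_y$ gives
\[ \ket{\psi_i(y)}=c^{-k/2}\sum_{j\in\Gamma(i)}\sgn(y_j)\,\ket j\,\bigl|\,y_j|_{W(i,j)}\bigr\rangle\ket-\ket{+\cdots+}, \]
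where for each $j$ we have listed the window qubits first. Consequently, if $i$ sees every cell of $\Gamma(i)$ in the memory $y$, then for every memory $y'$ we have
\begin{equation}\label{eq:inner}
\braket{\psi_i(y)|\psi_i(y')}=c^{-k}\,\langle\view_i(y),\view_i(y')\rangle .
\end{equation}

\subsection{The storage scheme}

Apply Lemma~\ref{lm:order} to $S=\{i:x_i\ne0\}$, and call the nodes of the resulting set $F$ \emph{full}. A root $i$ may be full even though $x_i=0$. Let $\Omega_0=\{\pm1\}$, and for $\ell\ge1$ let $\Omega_\ell$ be the set of $1$-striped functions $P\to\Omega_{\ell-1}$. By induction and Lemma~\ref{lm:stripes}(ii), each $\Omega_\ell$ is non-empty and closed under negation.

\smallskip
\noindent\emph{The full cells:}
Each full cell $j$ gets itself as its tag, and a sign $\sigma_j$. For a full node $v$, write $\sigma_v$ for the vector of signs on $\Gamma(v)$. We choose the signs so that the following hold.
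\begin{enumerate}
\item[(F1)] If $v$ is a full node of height $\ell<k$, then $\sigma_v\in\Omega_\ell$.
\item[(F2)] If $i$ is a full root, then $\sigma_i$ is an $x_i$-striped function $P\to\Omega_{k-1}$.
\end{enumerate}

Take $v_1,v_2,\dots$ in the order of Lemma~\ref{lm:order}(i). Suppose that exactly the cells of $K=D(\{v_1,\dots,v_{p-1}\})$ have signs so far, and that (F1) and (F2) hold on $K$. Apply the following recursive procedure, defined for $v\in D(v_p)\setminus K$, to $v=v_p$.

If $v$ is a cell, give it the sign $+1$. Otherwise let $\ell\ge1$ be its height, and recall that $K$ blocks at most $b$ positions at $v$. Apply the procedure to each child at a blocked position that is not in $K$. Now every child at a blocked position has a sign vector in $\Omega_{\ell-1}$. By Lemma~\ref{lm:stripes}(ii), these values extend to a $\nu$-striped function $P\to\Omega_{\ell-1}$, where $\nu=x_v$ if $v$ is a root and $\nu=1$ otherwise. Write the remaining values of this function under the children at unblocked positions.

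The subtrees of these children are disjoint from $K$, and $D(v_p)$ is a tree, so no sign is overwritten. All nodes of these subtrees satisfy (F1), by the definition of $\Omega_{\ell-1}$. Thus (F1) and (F2) now hold on $K\cup D(v_p)$, and in the end on all of $F$.

\smallskip
\noindent\emph{The corrections:}
Take the boundary nodes $u_1,u_2,\dots$ in the order of Lemma~\ref{lm:order}(ii). At $u=u_p$, call a position blocked if $F\cup D(\{u_1,\dots,u_{p-1}\})$ blocks it. There are at most $b$ blocked positions, and they include those of the full children of $u$. By Lemma~\ref{lm:stripes}(ii), there is a $0$-striped vector $\xi^u\in\{0,\pm1\}^{\Gamma(u)}$ with
\[ \xi^u(a)=\begin{cases}\sigma_{u[a]}&\text{if $u[a]$ is full,}\\ 0&\text{if $a$ is blocked and $u[a]$ is not full.}\end{cases} \]
Whenever a cell $j$ lies under an unblocked position and the entry $\xi^u_j$ is non-zero, give $j$ the tag $u$ and the sign $\xi^u_j$. Such a cell is not full and is not below an earlier boundary node, so no cell is written twice. The cells that are never written are left blank. This completes the description of $y$.

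\begin{lemma}\label{lm:view}
If the root $i$ is full, then $\view_i(y)=\sigma_i$. Otherwise $\view_i(y)=\sum_u\xi^u$, where $u$ ranges over the boundary nodes in $D(i)$ and each $\xi^u$ is extended by zeros to $\Gamma(i)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:sees}, $i$ sees every full cell of $\Gamma(i)$, which gives the first claim. Let $i$ not be full, and fix $j\in\Gamma(i)$. Only boundary nodes on the path from $i$ to $j$ can contribute to entry $j$ of the sum.

Suppose that $j$ is full. The last node $u$ of the path that is not full is a boundary node, and $\xi^u_j=\sigma_j$. At any other boundary node of the path, the next node is not full, and its position is blocked because $j\in F$. Such nodes contribute $0$. So both sides have entry $\sigma_j$.

Suppose that $j$ is not full, so that no node of the path is full. A boundary node $u$ of the path has $\xi^u_j\ne0$ exactly when $j$ was given the tag $u$, and then $\xi^u_j=\sgn(y_j)$. This happens for at most one $u$. By~\eqref{eq:sees}, it happens for some $u$ exactly when $i$ sees $j$.
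\end{proof}

\subsection{Correctness and space}

Let $x$ and $x'$ be stored as $y$ and $y'$, and suppose that $x_i\ne x'_i$. By symmetry, assume that $x_i\ne0$. Let $\sigma$ denote the signs chosen for $x$. The root $i$ is full for $x$, so $\view_i(y)=\sigma_i$ and~\eqref{eq:inner} applies. There are two cases.

\begin{description}
\item[The root $i$ is full for $x'$.] By Lemma~\ref{lm:view} and (F2), $\view_i(y')$ is $x'_i$-striped, while $\sigma_i$ is $x_i$-striped. They are orthogonal by Lemma~\ref{lm:stripes}(i).
\item[The root $i$ is not full for $x'$.] By Lemma~\ref{lm:view},
\[ \langle\sigma_i,\view_i(y')\rangle=\sum_u\langle\sigma_u,\xi^u\rangle, \]
where the boundary nodes $u\in D(i)$ and the vectors $\xi^u$ are those of $x'$. Each such $u$ has positive height and is full for $x$. By (F1) or (F2), $\sigma_u$ is $\nu$-striped for some $\nu\ne0$. Since $\xi^u$ is $0$-striped, every term vanishes by Lemma~\ref{lm:stripes}(i).
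\end{description}

Hence the spaces $V_{i,\nu}=\mathrm{span}\{\ket{\psi_i(y)}:\text{$y$ stores some $x$ with $x_i=\nu$}\}$, for $\nu=0,\dots,d$, are mutually orthogonal. They do not depend on the stored string. A projective measurement that distinguishes them returns $x_i$ with probability $1$.

It remains to count bits. Using $\log\rho\le\lambda$ and~\eqref{eq:rho}, the length of a word is
\[ kf+1\le k\log\rho+k_0(\log\lambda+3)\le(k+2)\log\rho\le\log(m/n). \]
There are $c^kR\le n\rho^6$ words, and therefore at most $n\rho^6\lambda$ bits. Together with the case $m<n\rho^5$ and~\eqref{eq:rho}, this proves the following.

\begin{lemma}\label{lm:one}
Let $1\le n\le m/2$, $d\ge1$ and $\lambda\ge\max\{2,d,\log(m/n)\}$. The strings in $\{0,\dots,d\}^m$ with at most $n$ non-zero entries have a valid one-probe scheme that uses at most $n\cdot2^{O(\sqrt{\lambda\log\lambda})}$ bits, in words of at most $\log(m/n)$ bits.
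\end{lemma}

Taking $d=1$ and $\lambda=L$ gives Theorem~\ref{thm:one}.

\section{The general trade-off via recursion}\label{sec:general}

The adaptive scheme of~\cite{DGPR} follows a chain of short pointers, and each of its pointer arrays is itself sparse. We may therefore store each array by Lemma~\ref{lm:one}, with no extra probes. Write $r=m/n$.

\begin{proof}[Proof of Theorem~\ref{thm:general}, upper bound]
For $t\ge\lceil\log r\rceil$ we have $\beta=n$, so we may assume that $t\le\lceil\log r\rceil\le L$. Let $g=\lceil r^{1/t}\rceil\le2r^{1/t}$, and pad $x$ with zeros to length $2ng^t$. By~\cite[Lemma~3]{DGPR} and Hall's theorem, there is a map $G:[2ng]\times[d]\to[2n]$ with $d=O(\log(2g))$ that has the following property. For every $A\subseteq[2ng]$ of size at most $n$, one can choose $\nu_a\in[d]$ for $a\in A$ so that the values $G(a,\nu_a)$ are distinct.

Consider a string of length $2ng^\ell$, with $\ell\ge2$, and weight at most $n$. Cut it into $2ng$ blocks of length $g^{\ell-1}$, and let $A$ index the non-zero blocks. Move each block $a\in A$ to slot $G(a,\nu_a)$ of a new string with $2n$ slots, and fill the other slots with zeros. The new string has length $2ng^{\ell-1}$ and the same weight. Record a pointer array with entry $\nu_a$ for $a\in A$ and $0$ elsewhere. One entry of this array either shows that a requested bit of the old string is $0$, or locates that bit in the new string.

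After $t-1$ such steps we have $t-1$ pointer arrays and one binary string. Each of these $t$ arrays has length $m'=2ng$, entries in $\{0,\dots,d\}$, and at most $n$ non-zero entries. Reading at most one entry from each, in order, determines $x_i$.

Put $n'=\max\{n,\lceil m'/2^w\rceil\}$. Then $n'\le m'/2$, $\log(m'/n')\le w$ and $n'\le5\beta$. Store each array by Lemma~\ref{lm:one}, with parameters $m'$, $n'$, $d$ and $\lambda=\max\{2,d,\log(2g)\}=O(L)$. The words have at most $w$ bits, a query makes at most $t$ probes, and the space is at most
\[ 5t\beta\cdot2^{O(\sqrt{L\log L})}=\beta\cdot2^{O(\sqrt{L\log L})}.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}, lower bound]
Consider a valid scheme with space $s$. Distinct strings have distinct encodings, so $s\ge\log\binom mn\ge n$. If $r^{1/t}\le2$, then $\beta=n$ and we are done. Assume that $r^{1/t}>2$.

Conjugating $O_y$ by Hadamard gates on the data register gives $\ket j\ket z\mapsto(-1)^{z\cdot y_j}\ket j\ket z$. This is one quantum bit probe to the string $Y=(z\cdot y_j\bmod2)_{j,z}$, whose length is $s'\le s2^w$. By~\cite[Theorem~1]{RSV}, an exact scheme with $t$ quantum bit probes and $s'$ bits satisfies
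\[ \sum_{l=0}^{n}\binom ml\le\sum_{l=0}^{nt}\binom{s'}{l}. \]
The left side is at least $r^n>2^{nt}$, so $s'>nt$. The right side is then at most $(es'/(nt))^{nt}$. Hence $s2^w\ge s'\ge ntr^{1/t}/e$. Together with $s\ge n$, this gives $s\ge\beta/e$.
\end{proof}

\end{document}
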